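# Propositional HTN Acting with Failure Recovery: A Compilation and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Task Network (HTN) acting, an agent alternates between reducing tasks and executing actions, and it may abandon a half-executed method that has become blocked. De Silva (2018) showed that the successful executions which never recover in this way yield exactly the solutions of HTN planning. This paper characterises *all* successful executions, for propositional conjunctive problems in a normal form in which every method ends with an action. We translate such a problem, in polynomial time, into a first-order HTN planning problem whose solutions, once auxiliary actions are erased, are exactly the action sequences of the successful executions. The translation preserves the number of recoveries that a sequence needs, and it lengthens plans only linearly. We also show that linearly many auxiliary actions are unavoidable when actions are not renamed: one fixed acting problem requires them of every HTN planning problem that reproduces its action sequences. In particular, those sequences are not the solution set of any HTN planning problem.

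## 1 Introduction

HTN planning [3] refines abstract tasks into actions, and commits to a refinement only when it leads to a complete, executable plan. Belief-Desire-Intention (BDI) agents and refinement acting engines [5] use similar hierarchies, but they execute as they refine. When a method gets stuck, they drop what remains of it and try another, starting from whatever state the first one left behind.

De Silva [2] formalised this behaviour as *HTN acting*. The main theorem of that paper (Theorem 2) states that the HTN solutions are exactly the action sequences of the successful traces without *partial replacements*, that is, without recovery from a task that has already executed an action. Its Theorem 3 shows that a trace with a partial replacement need not yield a solution of the same problem. The traces that distinguish acting from planning are thus left uncharacterised. We ask whether they are the solutions of some other planning problem. Since HTN planning is undecidable [3], one expects some encoding to exist when auxiliary actions are unlimited, so the question is mainly how many are needed.

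Recovery has been studied from several other directions. CANPlan [12] combines BDI execution with an HTN lookahead construct in which recovery plays no part. Winikoff and Cranefield [15] count the behaviours that failure handling adds to a BDI program. Höller et al. [7] compile HTN plan repair into planning, but for one given executed prefix, which must be part of a complete decomposition. In HTN acting, the remainder of an abandoned method is never executed.

There is also work on the expressive power of planning formalisms. Nebel [9] compares them by the growth in plan length under compilation, and Höller et al. [6] treat HTN solution sets as formal languages. We adopt both viewpoints. Closest to our construction is Oates's compilation of method preconditions [10], which protects a short sequence of steps with a global lock. We use the same device, although that work does not consider abandoned methods.

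Recovery raises three further difficulties. A task may be replaced only when all of its concurrent branches are stuck at the same moment. A violated constraint in one branch can make actions inapplicable in every other branch. Finally, any number of replacements can occur between two consecutive actions.

Our contribution is to remove the restriction on partial replacements for *normal* problems, which are propositional, conjunctive, and have methods that end with an action (Definition 2). Theorem 1 compiles such a problem into a first-order planning problem of polynomial size, in which traces with at most $k$ partial replacements correspond to solutions with at most $k$ occurrences of a marker action. Plans grow only linearly, and the case $k=0$ is de Silva's theorem for normal problems. Theorem 2 shows that no planning problem can manage with a sublinear number of auxiliary actions in general, as long as the original actions keep their names. This strengthens Theorem 3 of [2] from the given planning problem to all planning problems.

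## 2 Background: HTN Planning

We use the formalism of Erol, Hendler and Nau [3]. A *planning problem* is a tuple $P=\langle d,\mathcal I,\langle Op,Me\rangle\rangle$, comprising a task network, an initial state, and finite sets of operators and methods. Terms are function-free, and variables range over finitely many constants. Each action has one STRIPS operator, with a precondition, an add-list and a delete-list. A *method* pairs a non-primitive task with a task network.

A *task network* is a non-empty set of labelled tasks with a Boolean formula over *atomic constraints*. These are ordering constraints $(u\prec v)$, before-constraints $(l,u)$, after-constraints $(u,l)$, between-constraints $(u,l,v)$, and equalities between terms. Here $u,v$ are labels and $l$ is a literal. We call $d$ and the networks of the methods *bodies*.

We describe solutions through decomposition trees, as in [4].

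**Definition 1 (Derivation).** A *derivation* is a finite tree with a linear order on its leaves. The children of the root are the tasks of a ground instance of $d$. The children of a non-primitive task are the tasks of a ground instance of one of its methods. The leaves are actions, and their sequence must be executable from $\mathcal I$.

The *endpoints* of a node $u$ are its first and last leaves, $\mathit{fst}(u)$ and $\mathit{lst}(u)$. The formula used at each internal node must be true, where:

- $(u\prec v)$ means $\mathit{lst}(u)<\mathit{fst}(v)$;
- $(l,u)$ means that $l$ holds just before $\mathit{fst}(u)$;
- $(u,l)$ means that $l$ holds just after $\mathit{lst}(u)$;
- $(u,l,v)$ means that $l$ holds in every state that is both after $\mathit{lst}(u)$ and before $\mathit{fst}(v)$.

The set $\mathit{sol}(P)$ of *solutions* consists of the leaf sequences of the derivations.

### A Running Example

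We write braces around unordered tasks, and a semicolon orders everything on its left before everything on its right. The problem $P_0$ has atoms $p$ and $q$, both initially false, and initial network $\{R,Z\}$. Each non-primitive task has two methods, where $i\in\{0,1\}$:

$$
\begin{aligned}
R&\to \{Y,c\};c &&\big|\quad R;\{Y,c\};c\\
Z&\to \mathit{on};\mathit{off} &&\big|\quad Z;\mathit{on};\mathit{off}\\
Y&\to B_0 &&\big|\quad b;b\\
X_i&\to B_i &&\big|\quad \mathit{stop};\mathit{stop}
\end{aligned}
$$

Here $B_i=\{a,t_i,X_{1-i},X_{1-i}\};\mathit{stop}$. Action $\mathit{on}$ adds $p$ and $\mathit{off}$ deletes it. Actions $t_0$, $t_1$ and $\mathit{stop}$ require $p$, $\neg p$ and $q$, respectively. There are no other preconditions or effects.

Since $\mathit{stop}$ is never executable, no solution uses a body $B_i$, and so no solution contains $a$. An acting agent can nevertheless begin $B_i$, execute $a$, and recover later.

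## 3 Preliminaries and Assumptions

This section fixes the class of acting problems and restates the semantics of [2] in terms of trees.

**Definition 2 (Normal Problem).** A problem is *normal* if:

1. it is propositional, i.e., it has no variables;
2. every formula is a conjunction of constraints $(u\prec v)$, $\neg(u\prec v)$, $(l,u)$, $(u,l)$ and $(u,l,v)$, with $u\ne v$;
3. every method body has at least two tasks, including a *final action* $v$ such that $(u\prec v)$ is a constraint for each other task $u$; and
4. every body containing $(u,l)$ also contains $(u\prec v)$ for some $v$.

Negated before- and after-constraints are covered by complementing their literals. Negated between-constraints are omitted, as they are from the formal definitions of [2]. That paper also assumes conjunctive formulas, at least two tasks per method, and a last task with no after-constraint. Our substantial additions are the absence of variables and the requirement that the last task be an action, which may be a no-op.

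We also impose condition 4 on the initial network. Theorem 2 of [2] needs such a condition too: a network consisting of one no-op with a false after-constraint has a successful trace but no solution.

**Definition 3 (History).** A *history* is a tree of *attempts*, which are copies of bodies, with a copy of $d$ at the root. In an attempt, each action is marked as executed or not, and each non-primitive task has a list of attempts of distinct methods for it. The task is *reduced* if this list is non-empty. The last attempt in the list is *current* and the others are *abandoned*.

An attempt is *live* if neither it nor an ancestor is abandoned, and it *dies* when it ceases to be live. A task or attempt is *started* if some action at or below it has been executed, even in an attempt that has since died. An action is *finished* if it is executed, a reduced task if its current attempt is finished, and an attempt if all its tasks are. The *open leaves* are the unexecuted actions and unreduced non-primitive tasks of live attempts.

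A task $v$ is *ready* if $u$ is finished for every constraint $(u\prec v)$. A task $u$ is *held* if $v$ is unstarted for some constraint $\neg(u\prec v)$. An open leaf $x$ is *primary* if:

- **(P1)** $x$ and all the tasks above it are ready; and
- **(P2)** $x$ is neither a held action nor the final action of an attempt for a held task.

A constraint of an attempt is *pending* until it is discharged, which happens as follows:

- $(u\prec v)$ is discharged when $u$ finishes;
- $\neg(u\prec v)$, $(l,v)$ and $(u,l,v)$ are discharged when $v$ starts;
- $(u,l)$ is discharged by the next action after the one that finishes $u$;
- when an attempt dies, all its constraints are discharged, except after-constraints on finished non-primitive tasks.

A pending constraint $(u,l)$ or $(u,l,v)$ is *armed* if $u$ is finished. There is a *jam* if the literal of some armed constraint is false. A primary action $x$ is *applicable* if:

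- **(A1)** its precondition holds;
- **(A2)** $l$ holds for each constraint $(l,u)$ on an unstarted task $u$ at or above $x$; and
- **(A3)** there is no jam.

A reduced task is *blocked* if there is a primary leaf below it, and every such leaf is an inapplicable action or a non-primitive task without methods.

**Definition 4 (Trace).** A *trace* begins with state $\mathcal I$ and a fresh copy of $d$, and takes steps of three kinds.

- A *reduction* gives a primary non-primitive leaf its first attempt.
- An *action step* executes an applicable primary action and updates the state.
- A *replacement* appends a fresh attempt of an untried method to the list of a blocked task. It is *partial* if that task is started.

A trace is *successful* if the root attempt finishes. We write $\mathit{Act}(P)$ for the set of action sequences performed by successful traces.

In the running example, the agent may reduce $R$, $Z$ and $Y$ by their first methods, reduce both copies of $X_1$ by their second, and execute $a\cdot\mathit{on}\cdot\mathit{off}$. Task $Y$ is now blocked. After a partial replacement, the agent succeeds with $bbcc$.

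The next proposition confirms that this is the semantics of [2]. Our later proofs use only the definitions above.

**Proposition 1.** *For a normal problem, the steps of Definition 4 are exactly the executions via reduction, action and replacement of [2].*

*Proof.* A history corresponds to the following configuration of [2]. Its tasks are the open leaves. Its formula consists of the pending constraints, with each reduced task written as $\mathit{fst}[L]$ or $\mathit{lst}[L]$, where $L$ is the set of open leaves below it. Each unfinished reduced task of a live attempt has a reduction couple, comprising the executed actions and open leaves below it, and its untried bodies. Every other couple lacks an open leaf or an alternative, and so enables no step.

Definitions 2, 4 and 7 of [2] maintain this correspondence under reductions and actions: the constraints deleted by an action are those that we discharge. An expression $\mathit{lst}[L]$ has a singleton $L$ exactly when only the final action remains, so the two notions of primary task agree. The relevant constraints of Definition 5 of [2] are those in (A2) and the armed ones. Hence applicability and blocking agree.

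Consider a replacement at $v$. The open leaves below $v$ include the final action of its current attempt. The expressions and couples containing all of these leaves therefore belong to $v$ or to tasks above it, or are the top-level couple, and Definitions 9 and 10 of [2] insert the new tasks in them. Each pending constraint of a dying attempt mentions an open leaf or executed action below $v$, and is deleted. The only exception is an after-constraint on a finished non-primitive task, which reads $(\mathit{lst}[\emptyset],l)$ and survives. Finally, the replacement is partial in [2] exactly when the couple contains an executed action. ∎

Whether a task is blocked can be computed bottom-up from a summary of constant size.

**Definition 5 (Grade).** Fix a history and a state. The *grade* of an unfinished attempt is the maximum grade of its ready unfinished tasks, or 0 if there are none. The attempt is *late* if its only unfinished task is its final action. To obtain the grade of an unfinished task $u$, first take the following value.

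- For an action: 0 if it is held, and otherwise 2 if its precondition holds and 1 if not.
- For an unreduced non-primitive task: 3 if it has a method, and 1 if not.
- For a reduced task: 0 if it is held and its current attempt is late, and otherwise the grade of that attempt.

Then lower the value 2 to 1 if $u$ is unstarted and has a before-constraint whose literal is false.

**Proposition 2.** *Let $v$ be a started, unfinished, non-primitive task of a live attempt. Then $v$ is blocked if and only if its grade is 1, or its grade is 2 and there is a jam. In that case, every live, started, unfinished attempt below $v$ has grade at most 2.*

*Proof.* Score a primary leaf 3 if it can be reduced, 2 if it is an action satisfying (A1) and (A2), and 1 otherwise. Every started task is ready, so $v$ and the tasks above it play no part in (P1) or (A2). The recursion in Definition 5 discards exactly the leaves that violate (P1) or (P2). Lowering 2 to 1 is monotone, and so commutes with maxima. The grade of $v$ is therefore the largest score of a primary leaf below $v$, or 0 if there is none. This proves the equivalence. An attempt of grade 3 is not late, so a started one would pass grade 3 up to $v$. ∎

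## 4 A Compilation for HTN Acting

Fix a normal problem $P$. We first build a propositional planning problem $P^\circ$, which may have exponentially many methods. Section 5 packs these into polynomially many. A derivation of $P^\circ$ will have one node for each *started* attempt of a trace. Attempts that execute nothing are not represented.

Let $W$ be the set of literals in the after- and between-constraints of $P$. We add the atoms $\mathit{busy}$, $\mathit{jam}$ and $f_l$ for $l\in W$, all initially false. We keep the operators of $P$ and add the following *auxiliary* ones, for $l\in W$.

| Action | Precondition | Adds | Deletes |
|---|---|---|---|
| $\mathit{lock}$ | $\neg\mathit{busy}$ | $\mathit{busy}$ | $\mathit{jam}$ |
| $\mathit{pass}_l$ | $l$ | | |
| $\mathit{flag}_l$ | $\neg l$ | $f_l$ | |
| $\mathit{unlock}$ | | | $\mathit{busy}$, all $f_l$ |
| $\mathit{tick}$ | $\neg\mathit{busy}$ | | |
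| $\mathit{alarm}_l$ | $\neg\mathit{busy}\wedge\neg l$ | $\mathit{jam}$ | |
| $\mathit{swap}$ | $\neg\mathit{busy}$ | | $\mathit{jam}$ |

The *projection* of a sequence is obtained by erasing its auxiliary actions. With $W=\{l_1,\dots,l_w\}$, we add the following methods for each action $a$ of $P$ and each $l\in W$:

$$
\begin{aligned}
\mathit{Do}_a&\to \mathit{lock};\mathit{Test}_{l_1};\dots;\mathit{Test}_{l_w};a;\mathit{unlock}\\
\mathit{Test}_l&\to \mathit{pass}_l\quad\big|\quad\mathit{flag}_l\\
\mathit{Alarm}_l&\to \mathit{tick}\quad\big|\quad\mathit{alarm}_l;\mathit{Alarm}_l
\end{aligned}
$$

An *outcome* is either $\mathit{done}$ or a pair in $\{0,1,2\}\times\{\mathit{early},\mathit{late}\}$. A pair records the grade of an unfinished attempt just before it dies, and whether it is then late. There is a task $T(B,\kappa)$ for each body $B$ and outcome $\kappa$. The initial network of $P^\circ$ consists of $T(d,\mathit{done})$. The methods for these tasks describe how far an attempt got.

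**Definition 6 (Sketch).** A *sketch* of a body $B$ specifies:

1. for each action, whether it is executed;
2. for each non-primitive task, a possibly empty list of *entries* $(B_i,\kappa_i)$, where the $B_i$ are bodies of distinct methods for the task and only the last outcome may be $\mathit{done}$;
3. optionally, for each task whose last entry is not $\mathit{done}$, one further method for it, called its *spare*; and
4. a set of *waived* after-constraints, each on an executed action.

An entry is *swapped* if another entry or a spare follows it. In the sketch, a task is *started* if it is executed or has an entry, and *finished* if it is executed or its last entry is $\mathit{done}$. The sketch is *complete* if all tasks are finished. We require that:

- **(S1)** some task is started, and nothing is waived if the sketch is complete;
- **(S2)** if $(u\prec v)$ is in $B$ and $v$ is started, then $u$ is finished;
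- **(S3)** each swapped entry has grade 1 or 2; and
- **(S4)** if $\neg(u\prec v)$ is in $B$, and $u$ is finished or has a late swapped entry, then $v$ is started.

The *residuals* of a sketch are its waived constraints $(u,l)$, and its constraints $(u,l,v)$ with $u$ finished and $v$ unstarted. These are the constraints that can cause a jam.

An incomplete sketch describes an attempt in which each spare is a fresh current attempt and each unstarted non-primitive task is unreduced. Call these the *idle parts*. We say that the sketch *can have grade $g$* in a state if some reductions in the idle parts, each respecting (P1), give this attempt grade $g$. Here an unswapped entry that is not $\mathit{done}$ counts as a current attempt with its declared grade and lateness.

For example, the sketch of $B_0$ in which only $a$ is started can have grade 1 exactly when $p$ is false.

**Definition 7 (Compiled Method).** Each complete sketch of $B$ gives a method for $T(B,\mathit{done})$. Each incomplete sketch of a method body $B$, with each $g\in\{0,1,2\}$, gives a method for $T(B,(g,e))$, where $e=\mathit{late}$ exactly when only the final action is unfinished. The subtasks are:

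- $u_1:\mathit{Do}_a$, for each executed action $u:a$;
- $u_i:T(B_i,\kappa_i)$, for the $i$-th entry of each task $u$;
- $r_{u,i}:\mathit{swap}$, if that entry is swapped;
- an $\mathit{Alarm}_l$ task for each residual with literal $l$; and
- $z:\mathit{tick}$, if the sketch is incomplete.

For a started task $u$, let $u^-$ and $u^+$ be the first and last of the $u_i$. The formula is the conjunction of the following.

**(F1)** The constraints of $B$ are translated by this table, and dropped when the condition fails.

| Constraint | Condition | Translation |
|---|---|---|
| $(u\prec v)$ | $v$ started | $(u^+\prec v^-)$ |
| $\neg(u\prec v)$ | $u$ finished | $\neg(u^+\prec v^-)$ |
| $(l,u)$ | $u$ started | $(l,u^-)$ |
| $(u,l)$ | $u$ finished | $(u^+,\neg l)$ if waived, otherwise $(u^+,l)$ |
| $(u,l,v)$ | $u$ finished, $v$ started | $(u^+,l,v^-)$ |

**(F2)** For each swapped entry $u_i$, with $r=r_{u,i}$:

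- $(u_i\prec r)$ and $(u_i,\neg\mathit{busy},r)$;
- $(r\prec u_{i+1})$, if $u_{i+1}$ exists;
- $(\mathit{jam},r)$, if the entry has grade 2;
- $\neg(r\prec v^-)$ for each $\neg(u\prec v)$ in $B$, if the entry is late.

**(F3)** If the sketch is incomplete:

- every other subtask precedes $z$;
- $(u_i,\neg\mathit{busy},z)$, for each unswapped entry $u_i$ that is not $\mathit{done}$;
- for each residual $(u,l)$ or $(u,l,v)$, its $\mathit{Alarm}_l$ task follows $u^+$, and $(u^+,\neg f_l,z)$.

**(F4)** If the sketch is incomplete, it can have grade $g$ in the state before $z$. This is a Boolean combination of constraints $(p,z)$, for atoms $p$ of $P$.

## 5 Properties of the Compilation

We show that $P^\circ$ is sound and complete, and then that its derivations can be kept small.

A *$T$-node* of a derivation is a node labelled with some $T(B,\kappa)$. It is *cut* if $\kappa\ne\mathit{done}$, and then $z_N$ denotes the subtask $z$ of the node $N$. The *terminator* $r(N)$ of a cut node is its own swap if $N$ is a swapped entry. Otherwise the parent of $N$ is also cut, and $r(N)$ is the parent's terminator.

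**Proposition 3.** *Every derivation of $P^\circ$ has the following properties.*

*(a) The leaves of each $\mathit{Do}$ task are consecutive, and we call them a block. Outside blocks, $\mathit{busy}$ and all $f_l$ are false. A block makes $f_l$ true exactly when $l$ is false at its start.*

*(b) Every $T$-node begins with a block. A cut node $N$ ends with $z_N$, and a $\mathit{done}$ node for a method body ends with the block of its final action.*

*(c) For a cut node $N$, the terminator $r(N)$ follows $z_N$, with no block in between.*

*Proof.* (a) While $\mathit{busy}$ holds, no other $\mathit{Do}$ task can begin, and no tick, alarm or swap can occur. By induction along the sequence, only the $\mathit{Do}$ task that executed the last lock can proceed. The remaining claims follow from the operators.

(b) Every swap, $\mathit{Alarm}$ task and $z$ follows some $u_i$, which gives the first claim by induction. The others follow from (F1)–(F3).

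(c) Chain the ordering and $\neg\mathit{busy}$ constraints of (F3) and (F2), from $N$ up to the nearest swapped entry. ∎

The next proposition turns a derivation into a trace.

**Proposition 4.** *If a solution of $P^\circ$ has projection $\sigma$ and $k$ swaps, then some successful trace of $P$ performs $\sigma$ with exactly $k$ replacements, all partial.*

*Proof.* Scan the leaves of a derivation in order, and take the following steps.

- At a block, go down through the $T$-nodes above it, and create by reduction an attempt for each one that has none yet. Then execute the block's action.
- At a swap $r=r_{u,i}$, perform the reductions promised by (F4) for every cut node with terminator $r$. Then replace the attempt of $u$, using the method of the next entry or the spare.

As long as these steps are legal, they maintain the following by (F2) and Proposition 3. The attempt of a $T$-node stays live until all the node's leaves have been scanned, and that of a cut node $N$ dies at $r(N)$. A task $u$ of this attempt is started exactly when the sketch says so and the first block of $u^-$ has been scanned. It is finished exactly when the sketch says so and the last block of $u^+$ has been scanned. All other attempts are unstarted, and so have no armed constraints. It remains to check legality.

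*Blocks.* Every task on the path to the action is started in its sketch, so it is ready by (S2) and (F1). This gives (P1) for the reductions and for the action. A node that has no attempt yet is a first entry, and its task is still unreduced.

For (P2), suppose the action is $u$ itself or the final action of an attempt for $u$. By (S2), $u$ is finished in its sketch, and this block is the last of $u^+$. For any constraint $\neg(u\prec v)$, (S4) and (F1) place the first block of $v^-$ earlier. So $u$ is not held.

Condition (A1) holds because the solution is executable. If $u$ is unstarted and lies on the path, the block is the first of $u^-$, so (F1) gives (A2).

For (A3), take an armed constraint $(u,l)$ or $(u,l,v)$ belonging to a node $N$. If it is not a residual, then $l$ holds by (F1). If it is a residual, then the attempt of $N$ is still live, so the block precedes $r(N)$. By Proposition 3(c), the block lies between $u^+$ and $z_N$. Then $l$ holds by (F3) and Proposition 3(a).

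*Swaps.* The cut nodes with terminator $r=r_{u,i}$ correspond exactly to the live, started, unfinished attempts below $u$. All their leaves have been scanned, and their idle parts are untouched. By Proposition 3(c), the atoms of $P$ have the same values at $r$ as at each of their ticks $z$. The promised reductions are legal because started tasks are ready. By induction from the bottom, (F4) then gives each of these attempts its declared outcome.

If the entry $u_i$ is late, then $u$ is not held, by (S4) and (F2). Thus $u$, which is started, has the grade of the entry, namely 1 or 2. By Proposition 2 it remains to find a jam when the grade is 2.

In that case the atom $\mathit{jam}$ holds before $r$. So some $\mathit{alarm}_l$ precedes $r$ with no block or swap in between, and $l$ is false at $r$. The alarm belongs to a residual $(x,l)$ or $(x,l,y)$ of a cut node $M$, and lies between $x^+$ and $z_M$. Hence $x$ is finished. Also $r(M)$ is not earlier than $r$, so the attempt of $M$ is still live.

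If the residual is $(x,l,y)$, it is armed because $y$ never starts. If it is a waived constraint $(x,l)$, then $l$ is false just after $x^+$. The first block between $x^+$ and $r(M)$, if there were one, would precede $z_M$ and raise $f_l$, contrary to (F3). So no action has followed $x$, and the constraint is armed. In both cases there is a jam.

The top sketch is complete, so the trace is successful. ∎

Conversely, every successful trace is represented.

**Proposition 5.** *If a successful trace of $P$ performs $\sigma$ with $k$ partial replacements, then $P^\circ$ has a solution with projection $\sigma$ and at most $k$ swaps.*

*Proof.* We begin with two facts about a constraint $(u,l)$ whose task finishes. At that moment $u$ has an unstarted successor, by condition 4 of Definition 2, so the successful trace must execute another action. If $u$ is non-primitive, the constraint is still armed at that action, and therefore $l$ holds just after $u$. The same is true for any $u$ if its attempt eventually finishes.

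*The tree.* Create a $T$-node for each attempt that ever starts. Read off its sketch and outcome when it finishes or, if it never does, just before it dies. The entries of a task are its started attempts. A started task has a spare if its current attempt is unstarted. An after-constraint is waived if its literal was false just after its action.

Requirement (S1) follows from the facts above, and (S2) from (P1). Proposition 2 gives (S3) and shows that all recorded grades are at most 2. It also shows that a task is not held when a late attempt for it is replaced. Together with (P2), this gives (S4).

*The order.* Go through the trace. For an action step, write its block. For a replacement that abandons a started attempt $A$, write in turn:

1. one alarm, if $A$ has grade 2;
2. for each started, unfinished attempt that now dies, descendants first, the closing ticks of its $\mathit{Alarm}$ tasks and then its $z$;
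3. the swap of $A$.

Write nothing for other steps, as they kill no started attempt. Every swap comes from a partial replacement.

We must assign the alarm in item 1 to a task. By Proposition 2, some armed constraint has a false literal $l$. By the first fact above, it is not an after-constraint on a non-primitive task, so it belongs to a live attempt $A'$. No action can be executed until $A'$ dies. The constraint is therefore a residual in the sketch of $A'$, and we use an $\mathit{alarm}_l$ of its $\mathit{Alarm}_l$ task.

*The constraints.* The sequence is executable by construction. In (F1), the first three rows follow from (P1), (P2) and (A2), and the fourth from the facts above and the choice of waived constraints. For the fifth, any state between the end of $u$ and the start of $v$ agrees, on the atoms of $P$, with one in which an action is executed while the constraint is armed. So (A3) applies.

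The constraints of (F2) follow from the order above and from the remark on late attempts. In (F3), any block between $u^+$ and $z$ is executed while the residual is armed, so it does not raise $f_l$. For a waived constraint there is no such block. The rest of (F3) follows from the order.

Finally, the live attempts in the idle parts are unstarted, so they could have been produced by reductions alone. This gives (F4). ∎

A trace may contain arbitrarily many replacements per action. The next proposition shows that most of them are dispensable. Its proof uses subtree substitution, as in [4].

**Proposition 6.** *If $P^\circ$ has a solution with projection $\sigma$ and at most $k$ swaps, then it has one whose derivation has $O(|P|^2|\sigma|)$ $T$-nodes and $O(|P|^3|\sigma|)$ nodes in all.*

*Proof.* Choose such a derivation with the fewest leaves, and let $n=|\sigma|$ and $\mu=|Me|$. Every $T$-node has a non-empty set of blocks below it. These sets are nested or disjoint, so at most $2n-1$ of them are distinct. The $T$-nodes with one given set form a descending path $N_1,\dots,N_h$, and we bound $h$.

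For $i<h$, the sketch of $N_i$ has no executed action, and $N_{i+1}$ is its only entry. For $i\le h-2$, the node $N_{i+1}$ is therefore cut, since its final action is not executed. So $N_i$ has no finished task. It is cut, it is not late, and its subtasks are $N_{i+1}$, at most one swap, and $z$.

Suppose that $N_i$ and $N_j$ have the same label, with $2\le i<j\le h-2$. There are two situations in which we can shorten the derivation.

- If both are swapped, put $N_j$ and its swap in the place of $N_i$ and its swap.
- If they have the same terminator, put $N_j$ in the place of $N_i$.

Either change deletes only ticks and swaps. This affects no atom but $\mathit{jam}$, which can only become true more often, and which is tested only positively. The endpoints of $N_{i-1}$ and the first leaf of its entry are unchanged. Its $\neg\mathit{busy}$ constraints hold by Proposition 3(c). In the first situation, its remaining constraints from (F2) hold because $N_j$ has the same grade as $N_i$ and neither is late. The result is a smaller derivation, which is impossible.

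Hence at most $2\mu$ of $N_2,\dots,N_{h-2}$ are swapped. They divide this path into at most $2\mu+1$ segments with a common terminator, each of at most $3\mu$ nodes. So $h\le 3\mu(2\mu+1)+3$, which gives the bound on $T$-nodes.

Each $T$-node accounts for at most one swap and $O(|P|)$ ticks. Each alarm is the last alarm before some swap, since otherwise it could be deleted. Each of the $n$ blocks has $O(|P|)$ nodes. ∎

We can now state the main result.

**Theorem 1.** *From a normal problem $P$ one can compute, in polynomial time, a first-order planning problem $P^*$ with the same initial state, and with the operators of $P$ and the auxiliary operators above, such that the following are equivalent for every sequence $\sigma$ and every $k\ge0$:*

1. *some successful trace of $P$ with at most $k$ partial replacements performs $\sigma$;*
2. *some solution of $P^*$ with at most $k$ swaps has projection $\sigma$;*
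3. *some such solution has a derivation with $O(|P|^4|\sigma|)$ nodes.*

*In particular, the projection of $\mathit{sol}(P^*)$ is $\mathit{Act}(P)$. Moreover, the projections of the solutions without swaps are exactly $\mathit{sol}(P)$.*

*Proof.* For $P^\circ$, the equivalence follows from Propositions 4–6. A derivation of $P^\circ$ without swaps has no cut node, because cut nodes have terminators. All its sketches are then complete, with one entry per non-primitive task, and (F1) is the original formula. Contracting each block to its action gives a derivation of $P$, and expanding actions into blocks reverses this. That proves the last claim for $P^\circ$.

It remains to replace the methods for each $T(B,\kappa)$ by a single first-order method of polynomial size. This method has one *slot* for each subtask that a sketch of $B$ might use: one per action, two per pair of a non-primitive task and a method for it, one per after- or between-constraint, and one for $z$. There are $O(|P|^2)$ slots.

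A slot is a task $\mathit{Slot}(X)$ with its own variable. For each task $t$ of $P^\circ$, we add a constant $[t]$ and a method reducing $\mathit{Slot}(X)$ to $t$ under the constraint $X=[t]$. Further variables encode a sketch in binary, a bit being 1 when its variable equals a designated constant. The formula must express that:

- the bits encode a sketch that gives a method for $T(B,\kappa)$;
- the slots which that method uses are bound to its subtasks, and (F1)–(F4) hold; and
- every other slot is bound to $\mathit{tick}$, is not the first leaf of the node, and, unless $B$ is the initial network, is not its last leaf.

This condition depends only on the truth values of polynomially many atomic constraints. It can be evaluated from them in polynomial time, and only (F4) needs an argument.

Fix the state before $z$. An unstarted attempt is never late, and its ready and held tasks are determined by its body. It can be given grade $g$ exactly when every ready task can be given grade at most $g$ and, unless $g=0$, one of them can be given grade $g$. So the values attainable by unstarted non-primitive tasks, before the lowering in Definition 5, form the least fixed point of a monotone system with four Boolean unknowns per task. After computing it, we decide (F4) by applying the same test to the ready unfinished tasks of the sketch.

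We can therefore construct a Boolean circuit for the condition in polynomial time. Tseitin's encoding [13], with one more variable per gate, turns it into a constraint formula of polynomial size. This defines $P^*$.

The ticks in unused slots are never endpoints of used slots, and they change no state. Deleting them from a derivation of $P^*$, and contracting the slots, gives a derivation of $P^\circ$. Conversely, we can insert the unused slots of each $T$-node directly after its first block. A node for a method body has a later leaf, namely $z$ or a second block, so the result is a derivation of $P^*$. It has $O(|P|^2)$ additional nodes per $T$-node, which gives item 3. ∎

Even a short action sequence can require exponentially many reductions, since a large idle part may have to be expanded before a task is blocked. Nevertheless, recognising the sequences is no harder than HTN plan verification, which is NP-complete [1].

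**Corollary 1.** *Given a normal problem $P$ and a sequence $\sigma$, deciding whether $\sigma\in\mathit{Act}(P)$ is NP-complete.*

*Proof.* For membership, guess the derivation in item 3, with the values of its variables, and check it. For hardness, it is NP-complete to decide whether a given word is an interleaving of a given list of words [8, 14]. Take an initial network with one chain of unconditional actions for each non-empty word in the list. ∎

## 6 A Lower Bound for HTN Acting

For a fixed problem, Theorem 1 uses $O(|\sigma|)$ auxiliary actions. We now show that this order of growth is optimal for the running example $P_0$, which is normal and has only ordering constraints.

A *row* is a word $\rho(n,m)=a^n(\mathit{on}\cdot\mathit{off})^m\,bbcc$ with $n,m\ge1$. It is *full* if $n=2^{2m+1}-1$, and *overfull* if $n$ is larger.

**Proposition 7.** *Every non-empty concatenation of full rows is in $\mathit{Act}(P_0)$. No concatenation of rows that includes an overfull row is in $\mathit{Act}(P_0)$.*

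*Proof.* For the first claim, reduce $R$ and $Z$ so as to obtain one *stage* $\{Y,c\};c$ per row and the required number of pairs $\mathit{on}\cdot\mathit{off}$. For a row with parameter $m$, expand its $Y$ into a complete binary tree of $B_i$-attempts with levels $0,\dots,2m$. Reduce the remaining tasks $X_1$ by $\mathit{stop};\mathit{stop}$, and execute all $2^{2m+1}-1$ copies of $a$.

As $p$ is false, the tasks with attempts at level $2m$ are blocked. Replace these attempts by $\mathit{stop};\mathit{stop}$, execute $\mathit{on}$, replace level $2m-1$, execute $\mathit{off}$, and continue in this way. After the last $\mathit{off}$, replace the attempt of $Y$ and execute $bbcc$.

For the second claim, take a successful trace that performs a concatenation of rows. We first show that it never replaces a task $R$. Until such a replacement, the stages run in sequence. A task $Y$ can finish only through $b;b$, which is never blocked, so a completed stage contributes two copies each of $b$ and $c$. These letters spell a prefix of a power of $bbcc$, so the first $c$ of each stage comes after its $Y$ has finished. Thus every unfinished reduced $R$ has below it a primary leaf that is an applicable $c$ or a reducible $R$. It is never blocked.

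So the $j$-th row $\rho(n,m)$ is performed during the $j$-th stage. Its copies of $a$ come from the $B_i$-attempts below that stage's $Y$. These form a binary tree, and all of them die during the stage. In each, $t_i$ is never executed and remains primary, so it is inapplicable when the attempt dies. Hence $B_0$-attempts die while $p$ is false, and $B_1$-attempts while $p$ is true.

A child dies no later than its parent, so $p$ must change between the two deaths. Since $p$ changes $2m$ times during the stage, the tree has at most $2m+1$ levels, and $n\le2^{2m+1}-1$. ∎

In the next theorem, the planning problem is arbitrary within Section 2. It may use variables and any Boolean formulas, including negated between-constraints, and it may assign new STRIPS operators to the actions of $P_0$. We call all its other actions *auxiliary*, and projection erases them. The proof adapts pumping with marked positions [11].

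**Theorem 2.** *Let $P'$ be a planning problem such that the projection of $\mathit{sol}(P')$ is $\mathit{Act}(P_0)$. There exist $\varepsilon>0$ and infinitely many $\sigma\in\mathit{Act}(P_0)$ such that every solution of $P'$ with projection $\sigma$ has at least $\varepsilon|\sigma|$ auxiliary actions. In particular, $\mathit{Act}(P_0)$ is not the solution set of any planning problem.*

*Proof.* Replace $P'$ by its ground instances, and give the root of a derivation a task name of its own. Let $\nu$ be the number of non-primitive tasks, and let $\Delta\ge2$ bound the number of tasks in a body. Put
$$h=36\nu+1,\qquad \Gamma=2h\Delta^{h+1}.$$
Choose $m\ge2$ such that $\gamma=2^{2m+1}-2$ and $\delta=2m+161$ satisfy $\gamma\ge2\Gamma\delta$. Write $\rho_j$ for the full row with parameter $j$. For $K\ge1$, let
$$\sigma=(\rho_2\,\rho_2\,\rho_m\,\rho_2\,\rho_2)^K.$$
This is in $\mathit{Act}(P_0)$ by Proposition 7. Each of its $K$ *groups* of five rows has length $\gamma+\delta$.

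Fix a derivation with projection $\sigma$ and $x$ auxiliary actions. A group is *clean* if no auxiliary action lies between its first and last letters. The *good* leaves are the $\gamma$ copies of $a$, other than the first, in the middle row of each clean group. All other leaves are *bad*.

*States in a clean group.* Any sequence of STRIPS actions has an effect of the form $s\mapsto(s\setminus D)\cup A$, which is idempotent. All rows therefore have the same effect, and rows 2–5 of a clean group begin in the same state. They also visit the same set $Q$ of states: repeating $a$ adds no state, and the third and later copies of $\mathit{on}\cdot\mathit{off}$ revisit the states of the second. In each of these rows the first $a$ leads to the same state, in which $a$ is executable and changes nothing.

Call a node *branching* if it has at least two children.

*Claim.* No path contains $h$ branching nodes that have the same, possibly empty, set of bad leaves.

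Suppose that $v_1,\dots,v_h$ are such nodes, from top to bottom. Let $C$ be the set of leaves below $v_1$ but not below $v_h$. All of them are good. Let $E$ be the set of the at most four endpoints of $v_1$ and $v_h$. In each of two cases we construct a solution whose projection consists of rows, one of them overfull. This contradicts Proposition 7.

*Case 1: some group meets $C$ but not $E$.* Move the leaves of $C$ in this group, keeping their order, to just after the first $a$ of its fourth row. The sequence remains executable, and that row becomes overfull. We check that all formulas remain true.

Every leaf keeps the states just before and after it. Two unmoved leaves also keep their order and the set of states between them, because we only delete and insert repetitions of a state. The order on
$$C'=C\cup\{\mathit{fst}(v_h),\mathit{lst}(v_h)\}$$
is unchanged, since we move all of its members that lie in the group. Hence every node keeps its endpoints.

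Formulas outside the subtree of $v_1$, or inside that of $v_h$, refer only to unmoved leaves. All other formulas refer only to leaves in $C'$. Between two moved leaves there is the same single state as before. Between a moved leaf and a leaf outside the group lies all of row 2 or all of row 5, both before and after the move. The states between them thus include all of $Q$, and the move adds or removes only states in $Q$. So no atomic constraint changes its truth value.

*Case 2: every group that meets $C$ also meets $E$.* A *zone* is either a single bad leaf or the set of good leaves in one clean group. The zones partition the sequence into intervals, and the state is constant across a good zone. The truth of an atomic constraint is determined by the order and the zones of the endpoints it refers to. This remains so if good zones are enlarged with further copies of $a$.

The set $C$ meets at most four zones, so all the endpoints of $v_1,\dots,v_h$ lie in at most six. Since $h>36\nu$, two of these nodes, $u$ above $v$, have the same task, the same zone for their first leaves, and the same zone for their last leaves. Replace the subtree of $v$ with a copy of the subtree of $u$.

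To order the new leaves, consider two linear orders. The first is the old order on the leaves outside $v$, together with the two endpoints of $v$. The second is the copied order on the leaves of $u$. Identify the endpoints of $v$ with the corresponding endpoints of the copy, and give each copied leaf the zone of its original. Both orders are sorted by zone. They agree on the two shared leaves and on their zones. We can therefore merge them, zone by zone, into one linear order extending both.

As $u$ and $v$ have the same bad leaves, each bad zone receives exactly one leaf. In particular, a bad endpoint of $v$ is also the corresponding endpoint of $u$, and has been identified with its own copy. No good zone shrinks. At least one grows, because $u$ is branching and so has a leaf outside $v$. The sequence is thus executable and has an overfull row.

Every formula refers to endpoints in just one of the two merged orders, and these keep their order and zones. So every formula remains true. This proves the claim.

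*Counting.* Let $\beta\ge1$ be the number of bad leaves. The nodes have fewer than $2\beta$ distinct non-empty sets of bad leaves, and the nodes with one such set lie on a path. By the claim, at most $2\beta h$ branching nodes have a bad leaf below them. Each maximal subtree without bad leaves hangs from one of these nodes, and has at most $\Delta^h$ leaves, again by the claim. So there are at most $\Gamma\beta$ good leaves.

At most $x$ groups fail to be clean. There are thus at least $(K-x)\gamma$ good leaves, and $\beta\le K\delta+x(\gamma+1)$. Hence
$$(K-x)\gamma\le\Gamma K\delta+\Gamma x(\gamma+1)\le\tfrac12K\gamma+2\Gamma\gamma x.$$
This gives $x\ge K/(6\Gamma)$. Since $|\sigma|=K(\gamma+\delta)$, the theorem holds with $\varepsilon=1/(6\Gamma(\gamma+\delta))$. ∎

## 7 Discussion and Future Work

For normal problems, HTN acting with unrestricted recovery is HTN planning in a compiled domain, and the worst-case number of auxiliary actions is linear in the length of the execution. A planner for the formalism of [3] can therefore, in principle, search over executions that deliberately fail and recover. It can also bound the number of recoveries by bounding the number of swaps.

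Our compilation does not cover acting problems with variables. In [2], a variable is bound when an action that depends on it is executed, so whether one branch is blocked can depend on when another branch binds a shared variable. Grounding does not preserve this behaviour. We also leave open negated between-constraints on the acting side, and methods whose last task is non-primitive.

The lower bound concerns translations that keep the original actions and add others. It does not exclude one that splits an action into several differently named copies, since repeated copies of $a$ could then change the state. Whether such renaming removes the need for auxiliary actions remains open.
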